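# SPARSE RECOVERY FROM CONSECUTIVE ROWS OF THE RADIX-2 FOURIER MATRIX IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study worst-case $\ell_0$ minimization for one explicit matrix: the first $M=\lfloor\delta N\rfloor$ rows of the $N\times N$ Fourier matrix, where $N$ is a power of two and $0<\delta<1$ is a fixed rational. Every measurement vector is explained by a signal with at most $M$ nonzero entries. We show that, for every fixed $\varepsilon>0$, it is NP-hard to tell whether a given measurement vector is explained by a signal with at most $M-N^{1-\varepsilon}$ nonzero entries, or by no signal with fewer than $M$. The measurements are given exactly, with polynomially many bits, and the result survives noise of size $2^{-3N^3}$. Recent list-decoding algorithms imply that $N^{1-\varepsilon}$ cannot be replaced by $\varepsilon N$ unless P = NP.

***Index Terms*—** Compressed sensing, partial Fourier matrix, Reed-Solomon codes, NP-hardness, cyclotomic units.

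## 1. INTRODUCTION

Suppose that a sparse signal $x\in\mathbb C^N$ is observed through $M$ consecutive Fourier coefficients $y=\Phi x$. The ideal decoder looks for the sparsest explanation of the data:

$$s(y)=\min_x\ \|x\|_0\quad\text{subject to}\quad\Phi x=y. \tag{1}$$

Any $M$ columns of $\Phi$ are independent, so Gaussian elimination always finds a solution with at most $M$ nonzero entries. If $s(y)\le M/2$, the Prony or Berlekamp-Massey algorithm solves (1). Parvaresh and Hassibi [11] treated $y$ as the syndrome of a complex Reed-Solomon code whose evaluation points are the $N$-th roots of unity. For random amplitudes and $M=\delta N$, they raised the recoverable sparsity to about $N(1-\sqrt{1-\delta})$. Over prime fields, Reed-Solomon codes of constant rate can now be list decoded up to capacity, by the work of Brakensiek, Chen, Putterman, Zhang and Zheng [2]; see also [7, 9].

Could a still better algorithm solve (1) outright? It is customary to answer that $\ell_0$ minimization is NP-hard [10]. That theorem, however, lets the reduction design the matrix. Here the matrix is determined by its two dimensions, and it has a great deal of algebraic structure.

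Do the hardness results for Reed-Solomon codes apply? Guruswami and Vardy [6] proved that it is NP-hard to decide whether a syndrome of length $M$ comes from an error of weight at most $M-g$, for the gap $g=1$; see also [3]. Gandikota, Ghazi and Grigorescu [5] reached $g=\Theta(\log N/\log\log N)$, and Wan and Zhang [14] have recently returned to the question of how large $g$ can be. The reductions of [3, 5, 6] build special evaluation points. This is true even of the version with preprocessing in [6]. For primitive Reed-Solomon codes, Cheng and Wan [4] derived hardness from the discrete logarithm problem in finite fields. To our knowledge no NP-hardness result was known, even for $g=1$, when the points are all the complex $N$-th roots of unity.

### 1.1. Contributions

We show that (1) is NP-hard for the matrix of [11], at every fixed rational $\delta\in(0,1)$, as $N$ runs through the powers of two. From a Boolean formula we compute a vector $y$ whose explanations with fewer than $M$ nonzero entries are in bijection with the satisfying assignments. Each of them has at most $M-N^{1-\varepsilon}$ nonzero entries (Theorems 1 and 2). So even when that many entries can be saved, it is NP-hard to beat Gaussian elimination by a single entry. Unless NP = RP, recovery also remains hard when the signal is the only explanation with fewer than $M$ nonzero entries.

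The exponent is optimal. A reduction modulo primes to the decoder of [2] solves (1) in polynomial time whenever $s(y)\le M-\varepsilon N$ (Theorem 3). Our hardness result also carries over, under randomized reductions, to Reed-Solomon codes on the subgroup of order $N$ of an exponentially large prime field.

Since the evaluation points cannot be chosen, the computation has to be found among the relations that roots of unity already satisfy. Our main observation is that the identity $1-X^2=(1-X)(1+X)$ is enough. It turns one linear condition on the error locator polynomial into many network flow problems, which are forced to agree on certain edges.

Several ingredients come from elsewhere. Flows with coupled edges were shown to be NP-hard by Sahni [12]. Reading a decoding problem as a multiplicative relation among linear factors is the idea behind [4]. Unions of cosets are a familiar source of large lists, for instance in the work of Krachun, Kazanin and Haböck discussed in [1]. Packing many equations into one with a large base is standard.

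All our hardness statements concern the worst case at high precision. We prove nothing about independent random amplitudes, inverse polynomial noise, or prime $N$.

## 2. THE MEASUREMENT MATRIX

Let $N$ be a power of two and $\omega=e^{2\pi\sqrt{-1}/N}$.

**Definition 1** *The measurement matrix is $\Phi=(\omega^{jk})$, with $0\le j<M$ and $0\le k<N$.*

Any other run of $M$ consecutive frequencies, such as the one in [11], gives the same problem after rescaling the coordinates of $x$. Inputs are vectors $y\in\mathbb Z[\omega]^M$. Each entry is given by its integer coordinates in the basis $1,\omega,\dots,\omega^{N/2-1}$.

For a polynomial $P=\sum_{j<M}P_jX^j$, put $\langle y,P\rangle=\sum_j y_jP_j$. Then $\Phi x=y$ means that $\langle y,P\rangle=\sum_k x_kP(\omega^k)$ for all such $P$. The *locator* of a set $S$ of positions is $\Lambda_S=\prod_{k\in S}(X-\omega^k)$.

**Lemma 1** *Let $|S|\le M$. There is a solution of $\Phi x=y$ supported in $S$ if and only if $\langle y,P\rangle=0$ for every multiple $P$ of $\Lambda_S$ of degree less than $M$. This solution is unique, and*

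$$x_k=\frac{\langle y,\Lambda_{S\setminus\{k\}}\rangle}{\Lambda_{S\setminus\{k\}}(\omega^k)},\qquad k\in S. \tag{2}$$

*Proof.* Evaluation at the points $\omega^k$, $k\in S$, maps the polynomials of degree less than $M$ onto $\mathbb C^S$. Its kernel consists of the multiples of $\Lambda_S$. A linear functional factors through this map exactly when it kills the kernel, and then it does so uniquely. Taking $P=\Lambda_{S\setminus\{k\}}$ gives (2). ∎

In particular, deciding whether $s(y)$ is at most a given number is in NP.

We need one classical fact. Let $n\ge8$ be a power of two dividing $N$, let $\zeta=\omega^{N/n}$, and write $[j]=1-\zeta^j$.

**Lemma 2 (Kummer)** *Let $J$ be a set of odd integers in $(0,n)$, no two of which add up to $n$. If $\prod_{j\in J}[j]^{e_j}=1$ with integers $e_j$, then every $e_j$ is zero.*

Indeed, the quotients $[j]/[1]$ with $j$ odd and $1<j<n/2$ are multiplicatively independent units [15, Lemma 8.1 and Theorem 8.2]. The number $[1]$ is not a unit, and $[n-j]/[j]$ is a root of unity.

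## 3. MEASUREMENTS FROM A FORMULA

Let $\psi$ be a CNF formula with $q$ nonempty clauses, each on at most three variables, in which every variable occurs. We translate it into colorings, then into graphs, then into roots of unity, and finally into $y$.

**Colorings.** An *item* is a clause together with an assignment of its variables that satisfies it. Number the items $1,\dots,v$, where $v\le8q$. Let $\chi_0$ color each item by the number of its clause.

For each pair of clauses and each variable that they share, form another coloring. It agrees with $\chi_0$, except that the colors of the two clauses are exchanged on those of their items that set the variable to false. Add copies of $\chi_0$ until the list $\chi_0,\dots,\chi_{R-1}$ has a length $R\ge2$ that is a power of two.

A *transversal* is a set of items that contains exactly one item of each color $1,\dots,q$ under every $\chi_r$. The coloring $\chi_0$ selects one item per clause, and the others force the selected items to agree. Thus transversals are in bijection with satisfying assignments.

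**Graphs.** Let $L$ be the least power of two exceeding $\max(v,2q)$, and put $b=2RL^2=O(q^4)$. For $e_0\in\{0,1\}$, $0\le e_1,e_2<L$ and $e_3\in\{0,1,2\}$, identify the point $(e_0,e_1,e_2,e_3)$ with the integer

$$1+2e_0+2R(e_1+Le_2+L^2e_3).$$

These integers are distinct, odd, and less than $3b$. The *route* of item $i$ in color $w$ is the directed path

$$\begin{aligned}A_w=(0,0,w,0)&\to(0,i,w,0)\to(0,i,w,1)\to(0,i,q,1)\\&\Rightarrow(1,i,q,1)\to(1,i,q+w,1)\\&\to(1,i,q+w,2)\to(1,v,q+w,2)=B_w.\end{aligned}$$

Each arrow increases one coordinate by zero or more unit steps. So every edge has the form $(j,j+\lambda)$, with *length* $\lambda\in\{2,2R,2RL,b\}$. The only edge of length 2 is the double arrow. We call it the *bridge* of $i$, and note that it does not depend on $w$.

Let $G_r$ be the union, over all items $i$, of the route of $i$ in color $\chi_r(i)$. All the points $A_w$ and $B_w$ count as its vertices.

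**Roots of unity.** Take powers of two $n,N$ and integers $M,g$ with

$$\frac{4b^2}{n}\le\frac MN\le1-\frac{4b^2}{n},\qquad 1\le g\le\frac N{n^2}. \tag{3}$$

Put $m=N/n$, $\zeta=\omega^m$ and $h=2n/b$. Then $m\ge n\ge8b^2$, so every vertex is less than $h/2$. For an edge $(j,j+\lambda)$ and an integer $0\le c<\lambda/2$, define

$$a(j,\lambda,c)=\frac b\lambda\,(j+ch).$$

This number determines $\lambda$, through the power of two dividing it, and then $j$ and $c$. It satisfies $0<a<a+b<n$. Set

$$D=\{a(j,\lambda,c):\ 0\le c<\lambda/2,\ (j,j+\lambda)\text{ is an edge of }G_{c\bmod R}\},$$

$$t=\frac12\sum_{w=1}^q(B_w-A_w),\qquad\alpha=\prod_{w=1}^q[bA_w/2],\qquad\beta=\prod_{w=1}^q[bB_w/2].$$

There are at most $3b/2$ choices of $j$, four of $\lambda$ and $b/2$ of $c$, so $|D|\le3b^2$. Also $t\le3qb/2\le3b^2$. On polynomials of degree at most $t$ define the linear functional

$$\theta(P)=\alpha\,\zeta^{bt}P(\zeta^{-b})-\beta\,P(1).$$

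For $T\subseteq D$ let $P_T=\prod_{a\in T}(X-\zeta^a)$. We call $T$ *admissible* if $|T|=t$ and $\theta(P_T)=0$.

For $0\le a<n$, *class $a$* is the set of the $m$ positions $k\equiv a\pmod n$. Its locator is $X^m-\zeta^a$.

---

**Algorithm 1** Construction of the measurement vector

**Input:** A formula $\psi$ and parameters $n,N,M,g$ satisfying (3).
**Output:** A vector $y\in\mathbb Z[\omega]^M$.

**Step 1:** Compute $D$, $t$ and $\theta$.

**Step 2:** Choose a set $F$ of $f=M-mt-g$ positions that meets class $a$ if and only if $a\notin D$.

**Step 3:** Write each polynomial $P$ of degree less than $M$ uniquely as

$$P=\Lambda_FQ+U,\qquad\deg U<f,\qquad Q=\sum_{j=0}^{m-1}X^jQ_j(X^m).$$

Here $\deg Q_j\le t$ for $j<g$, and $\deg Q_j<t$ for $j\ge g$. Let the *tests* $\tau_0,\tau_1,\dots$ be the following $M-gt$ linear functionals of $P$:

- the $f$ coefficients of $U$;
- the $t$ coefficients of each $Q_j$ with $j\ge g$;
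- the values $\theta(Q_j)$ for $j<g$.

**Step 4:** With $\Gamma=2^{4N+1}$, **return** $y_j=\sum_i\Gamma^i\tau_i(X^j)$ for $0\le j<M$.

---

Step 2 is possible whenever $n-|D|\le f\le m(n-|D|)$. By (3), we have $f\ge4b^2m-3b^2m-m\ge n$ and $f\le M\le m(n-4b^2)$, so both inequalities hold.

## 4. ANALYSIS OF THE ALGORITHM

We proceed in three stages. First, admissible sets correspond to satisfying assignments. Second, $y$ annihilates a locator only if every test does. Third, a locator of degree $M-1$ that passes the tests exhibits an admissible set.

Call a set of edges of $G_r$ *balanced* if its indegree minus outdegree is $-1$ at every $A_w$, is $+1$ at every $B_w$, and is zero elsewhere.

**Lemma 3** *A set of edges of $G_r$ is balanced if and only if it is the union of the routes of $q$ items, one of each color under $\chi_r$.*

*Proof.* A vertex with $e_3\ne1$ determines the color of any route through it. A vertex with $e_3=1$ determines the item. Hence routes of different colors are vertex disjoint, and the unions in the statement are balanced.

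Conversely, $G_r$ has no directed cycle, because every edge leads to a larger integer. So the edges of color $w$ in a balanced set form a single directed path from $A_w$ to $B_w$. This path increases $e_1$ until it steps to $(0,i,w,1)$ for some item $i$ of color $w$. From there on no vertex has two outgoing edges, so the path is the route of $i$. ∎

**Lemma 4** *The admissible sets are in bijection with the transversals. An item with bridge $(j,j+2)$ belongs to the transversal of $T$ exactly when $a(j,2,0)\in T$.*

*Proof.* We use $b/2$ *sheets*, indexed by $0\le\sigma<b/2$. For $T\subseteq D$ define

$$T_\sigma=\{(j,j+\lambda):\ a\big(j,\lambda,\sigma\bmod(\lambda/2)\big)\in T\}.$$

This is a set of edges of $G_{\sigma\bmod R}$. Indeed, $R$ divides $\lambda/2$ unless $\lambda=2$, and the bridges are common to all the graphs. The element $a(j,\lambda,c)$ of $T$ contributes its edge to the $b/\lambda$ sheets with $\sigma\equiv c\pmod{\lambda/2}$. In particular, all the sets $T_\sigma$ contain the same bridges.

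For $k$ dividing $n$, the factorization of $1-X^k$ gives $[kj]=\prod_{i=0}^{k-1}[j+in/k]$. For $k=b/\lambda$ we have $n/k=h\lambda/2$, and therefore

$$\Big[\frac b\lambda(j+ch)\Big]=\prod_{\sigma\equiv c\ (\mathrm{mod}\ \lambda/2)}[j+\sigma h]. \tag{4}$$

Adding $b$ to the argument on the left replaces $j$ by $j+\lambda$. Consequently

$$\prod_{a\in T}\frac{[a+b]}{[a]}=\prod_\sigma\ \prod_{(j,j')\in T_\sigma}\frac{[j'+\sigma h]}{[j+\sigma h]}. \tag{5}$$

The exponent of $[j+\sigma h]$ on the right is the indegree minus the outdegree of $j$ in $T_\sigma$. By (4) with $\lambda=2$,

$$\frac\beta\alpha=\prod_\sigma\prod_{w=1}^q\frac{[B_w+\sigma h]}{[A_w+\sigma h]}. \tag{6}$$

The numbers $j+\sigma h$, with $j$ a vertex, are distinct odd integers in $(0,n)$. No two add up to $n$, since $0<j+j'<h$ and $h$ divides $n$. By Lemma 2, the products (5) and (6) are equal if and only if every $T_\sigma$ is balanced.

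If every $T_\sigma$ is balanced, add up the lengths of the edges in all the sheets. Each element of $T$ contributes $(b/\lambda)\lambda=b$, and each sheet contributes $\sum_w(B_w-A_w)=2t$. Thus $|T|=t$. Moreover, when $|T|=t$,

$$\theta(P_T)=\alpha\prod_{a\in T}[a+b]-\beta\prod_{a\in T}[a].$$

We conclude that $T$ is admissible if and only if every $T_\sigma$ is balanced.

Let $T$ be admissible, and let $I$ be the set of items whose bridges lie in the sets $T_\sigma$. Every residue modulo $R$ occurs among the sheets. So Lemma 3 shows that $I$ is a transversal, and that $I$ determines every $T_\sigma$ and hence $T$.

Conversely, let $I$ be a transversal, and let $E_r$ be the union of the routes of its items in $G_r$. Put

$$T=\{a(j,\lambda,c):\ 0\le c<\lambda/2,\ (j,j+\lambda)\in E_{c\bmod R}\}.$$

All the sets $E_r$ have the same bridges, so $T_\sigma=E_{\sigma\bmod R}$. This set is balanced by Lemma 3. ∎

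The *size* of an element of $\mathbb Z[\omega]$ is the largest modulus of its Galois conjugates. A nonzero element has size at least 1, because its norm is a nonzero integer.

**Lemma 5** *Algorithm 1 runs in time polynomial in $N$. If $|S|<M$, then $\langle y,\Lambda_S\rangle$ has size at most $2^{5N^2}$, and it is zero if and only if $\tau_i(\Lambda_S)=0$ for all $i$.*

*Proof.* Let $P$ have coefficients in $\mathbb Z[\omega]$, and let $\|P\|$ be the sum of their sizes. Since $\Lambda_F$ is monic, every $\tau_i(P)$ lies in $\mathbb Z[\omega]$.

The coefficients of $Q$, in reverse order, are the first $M-f$ coefficients of the power series

$$X^{M-1}P(1/X)\prod_{k\in F}(1-\omega^kX)^{-1}.$$

For $i<M-f$, the $i$-th coefficient of the product over $F$ has size at most $\binom{f+i-1}{i}\le2^N$. Hence $\|Q\|\le N2^N\|P\|$ and $\|U\|\le\|P\|+2^N\|Q\|$. The values of $\theta$ on monomials have size at most $2^{q+1}\le2^N$. So every $\tau_i(P)$ has size at most $8^N\|P\|$. This is at most $16^N=\Gamma/2$ when $P$ is a monomial or a locator.

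It follows that $y_j$ and $\langle y,\Lambda_S\rangle=\sum_i\Gamma^i\tau_i(\Lambda_S)$ have size at most $\Gamma^N\le2^{5N^2}$. Each integer coordinate of an element of $\mathbb Z[\omega]$ is an average of its conjugates multiplied by roots of unity, and so is bounded by its size. Thus the algorithm performs polynomially many operations on integers of $O(N^2)$ bits.

Suppose that some test is nonzero on $\Lambda_S$, and let $\tau_i$ be the last such test. Choose a conjugate in which $\tau_i(\Lambda_S)$ has modulus at least 1. There the $i$-th term of the sum has modulus at least $\Gamma^i$. The earlier terms total at most $\frac\Gamma2\cdot\frac{\Gamma^i-1}{\Gamma-1}<\Gamma^i$. So the sum is nonzero. ∎

For admissible $T$, let $S_T$ be the union of $F$ and the classes $a\in T$. Then $|S_T|=M-g$ and $\Lambda_{S_T}=\Lambda_F\,P_T(X^m)$.

**Lemma 6** (i) *For every admissible $T$, there is a solution $x_T$ of $\Phi x=y$ supported in $S_T$.* (ii) *If $|S|=M-1$ and $\langle y,\Lambda_S\rangle=0$, then $S\supseteq S_T$ for some admissible $T$.*

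*Proof.* (i) A multiple of $\Lambda_{S_T}$ of degree less than $M$ has the form $\Lambda_F\,V(X)P_T(X^m)$ with $\deg V<g$. For it $U=0$, the $Q_j$ with $j<g$ are scalar multiples of $P_T$, and the other $Q_j$ are zero. All the tests vanish, and Lemma 1 applies.

(ii) By Lemma 5, all the tests vanish on $\Lambda_S$. From $U=0$ we get $F\subseteq S$. Hence

$$Q=\Lambda_{S\setminus F}=\sum_{j<g}X^jQ_j(X^m),$$

and this polynomial is monic of degree $mt+g-1$. In particular $Q_{g-1}$ is monic of degree $t$.

Let $T$ be the set of classes that contain at least $g$ elements of $S\setminus F$. At the points $\omega^k$ of class $a$, the polynomial $Q$ agrees with $\sum_{j<g}Q_j(\zeta^a)X^j$, which has degree less than $g$. So for $a\in T$ every $Q_j(\zeta^a)$ is zero, and the whole class lies in $S\setminus F$. Such a class does not meet $F$. Therefore $T\subseteq D$.

Counting the elements of $S\setminus F$ and using $g\le m/n$, we obtain

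$$mt\le|S\setminus F|\le m|T|+n(g-1)<m(|T|+1).$$

Thus $|T|\ge t$. Since $Q_{g-1}$ vanishes at $\zeta^a$ for every $a\in T$, it follows that $|T|=t$ and $Q_{g-1}=P_T$. The test $\theta(Q_{g-1})=0$ now says that $T$ is admissible. ∎

**Theorem 1** *Let $n,N$ be powers of two, let (3) hold, and let $y$ be the output of Algorithm 1. The solutions of $\Phi x=y$ with fewer than $M$ nonzero entries are in bijection with the satisfying assignments of $\psi$. Each has exactly $M-g$ nonzero entries, and the assignment can be read from its support in polynomial time.*

*Proof.* Let $x$ be such a solution, and enlarge its support to a set $S$ of $M-1$ positions. By Lemma 1, $\langle y,\Lambda_S\rangle=0$. By Lemma 6, $S$ contains some $S_T$. The uniqueness in Lemma 1 gives $x=x_T$.

Suppose that some $x_T$ vanishes at a position $k\in S_T$. Choose a set $S$ of $M-1$ positions that contains $S_T\setminus\{k\}$ but not $k$. As above, $S$ contains some $S_{T'}$, and $T'\ne T$. Then $S$ contains a whole class that is disjoint from $S_T$. This gives $|S|\ge M-g-1+m\ge M$, a contradiction. So the support of $x_T$ is exactly $S_T$, which determines $T$. Lemma 4 completes the proof. ∎

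**Theorem 2** *Fix rationals $\delta,\varepsilon\in(0,1)$. Let $N$ range over the powers of two, with $M=\lfloor\delta N\rfloor$ and $y\in\mathbb Z[\omega]^M$.*

(i) *It is NP-hard, under deterministic reductions, to distinguish $s(y)\le M-N^{1-\varepsilon}$ from $s(y)=M$.*

(ii) *Unless NP = RP, no polynomial-time decoder recovers $x$ from $y=\Phi x$ under the promise that $\|x\|_0\le M-N^{1-\varepsilon}$ and that every other solution has at least $M$ nonzero entries.*

(iii) *If $s(y)\le M-N/(\log_2N)^{33}$ can be distinguished from $s(y)=M$ in polynomial time, then 3-SAT with $q$ clauses can be decided in time $2^{O(\sqrt q)}$, contrary to the exponential time hypothesis [8].*

*Proof.* Let $n$ be the least power of two that is at least $5b^2/\min(\delta,1-\delta)$. Then $n=O(q^8)$. For every power of two $N\ge n^2$, condition (3) holds with $g=N/n^2$.

For (i), take $N=n^{\lceil2/\varepsilon\rceil}$. This is polynomial in $q$, and $g\ge N^{1-\varepsilon}$, so Theorem 1 applies. For (ii), the same reduction sends a formula with exactly one satisfying assignment to an instance that satisfies the promise. The decoder would find that assignment, which implies NP = RP [13]. For (iii), take $N=2^{\lceil\sqrt q\rceil}$. For large $q$ we have $n^2\le(\log_2N)^{33}\le N$. ∎

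**Remark.** The hard signals are close to generic in dimension. The $M-gt$ tests are linearly independent, since $\theta\ne0$. There are finitely many locators, so the last assertion of Lemma 5 holds for almost every $y$ in the span of the tests. Hence so does Theorem 1. The map $y\mapsto x_T$ is linear and injective. Up to a null set, the resulting signals therefore fill a subspace of $\mathbb C^{S_T}$ of codimension $g(t-1)\le N/n$.

## 5. RECOVERY AT A LINEAR GAP

The matching algorithm is a consequence of the following theorem of [2], in the form of [7, Theorem 1.1]. Fix $\rho,\varepsilon>0$, and let $p>N$ be prime. For any Reed-Solomon code over $\mathbb F_p$ of length $N$ and dimension $K\ge\rho N$, all codewords that agree with a given word in at least $(1+\varepsilon)K$ positions can be listed in time $p^{O(1)}$.

**Theorem 3** *Fix rationals $\delta,\varepsilon\in(0,1)$, and let $N,M,y$ be as in Theorem 2. All solutions of $\Phi x=y$ with $\|x\|_0\le M-\varepsilon N$ can be listed in time polynomial in the length of the input.*

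*Proof.* For a prime $p\equiv1\pmod N$, map $\mathbb Z[\omega]$ onto $\mathbb F_p$ by sending $\omega$ to an element of order $N$. The kernel of $\Phi$ over $\mathbb F_p$ consists of the vectors $(\omega^kP(\omega^k))_k$ with $\deg P<N-M$. This is a Reed-Solomon code with rescaled coordinates. Decoding any one solution of $\Phi x=y$ over $\mathbb F_p$ therefore lists all solutions over $\mathbb F_p$ of weight at most $M-\varepsilon N$.

Let $x$ be a complex solution of weight at most $M-\varepsilon N$, with support $S$. The denominators in (2) are nonzero in $\mathbb F_p$. So $x$ reduces to a solution with the same support, unless $p$ divides the norm of the product of the numerators. This norm is a nonzero integer of modulus at most $(2^NY)^{N^2}$, where $Y\ge1$ bounds the sizes of the $y_j$. Hence at most $u=\lceil N^2(N+\log_2Y)\rceil$ primes are bad for $x$.

Run the decoder for the first $u+1$ primes $p\equiv1\pmod N$. Test every support that it returns over $\mathbb Q(\omega)$, using Lemma 1. This finds every $x$.

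These primes are polynomially bounded. By Linnik's theorem, the least prime congruent to 1 modulo $k$ is at most $k^{O(1)}$. Apply this with $k=N\ell$ for the first $u^2$ primes $\ell$. A prime $p$ arises for at most $\log_2p=O(\log u)$ values of $\ell$, so for large $u$ we obtain more than $u$ distinct primes. ∎

## 6. ROBUSTNESS TO NOISE AND TO A CHANGE OF FIELD

Let $y$ be the output of Algorithm 1 and let $|S|=M-1$. The field $\mathbb Q(\omega)$ has degree $N/2$. By Lemma 5, if $\langle y,\Lambda_S\rangle\ne0$ then

$$1\le\big|\mathrm{Norm}\,\langle y,\Lambda_S\rangle\big|\le2^{5N^3/2},\qquad|\langle y,\Lambda_S\rangle|\ge2^{-5N^3/2}. \tag{7}$$

The second bound shows that the hardness does not depend on representing the measurements as algebraic numbers.

**Corollary 1** *Let $\delta,\varepsilon,N,M$ be as in Theorem 2, and let $\eta=2^{-3N^3}$. Given $\tilde y\in\mathbb C^M$ with rational real and imaginary parts, it is NP-hard to tell whether*

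$$\min\{\|x\|_0:\ \|\Phi x-\tilde y\|_2\le\eta\}$$

*is at most $M-N^{1-\varepsilon}$ or is equal to $M$.*

*Proof.* Round the vector $y$ of Theorem 2(i) to a vector $\tilde y$ with $\|\tilde y-y\|_2\le\eta$. If $\psi$ is satisfiable, then some $x_T$ is feasible. Conversely, suppose that a feasible $x$ is supported in a set $S$ of $M-1$ positions. Then

$$|\langle y,\Lambda_S\rangle|=|\langle y-\Phi x,\Lambda_S\rangle|\le2^{N+1}\eta<2^{-5N^3/2}.$$

By (7), $\langle y,\Lambda_S\rangle=0$. By Lemmas 6 and 4, $\psi$ is satisfiable. ∎

The first bound in (7) carries the result to prime fields.

**Corollary 2** *Let $\delta,\varepsilon,N,M$ be as in Theorem 2. Consider the Reed-Solomon code of dimension $N-M$ on the subgroup of order $N$ of $\mathbb F_p^*$, where the prime $p\equiv1\pmod N$ is part of the input and has $O(N^3)$ bits. It is NP-hard, under randomized reductions, to tell whether a word is within distance $M-N^{1-\varepsilon}$ of the code or at distance exactly $M$, the covering radius.*

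*Proof.* By the Siegel-Walfisz theorem, an inverse polynomial fraction of the integers between $2^{3N^3}$ and $2^{3N^3+1}$ are primes congruent to 1 modulo $N$. So such a prime $p$, and an element of order $N$ in $\mathbb F_p$, can be found in expected polynomial time.

Map the vector $y$ of Theorem 2(i) to $\mathbb F_p^M$. Lemma 1 holds over $\mathbb F_p$, and the identities in the proof of Lemma 6(i) persist. By (7), no nonzero $\langle y,\Lambda_S\rangle$ with $|S|=M-1$ becomes zero. Thus the least weight of a solution over $\mathbb F_p$ is at most $M-g$ if $\psi$ is satisfiable, and is $M$ otherwise. Finally, take any solution $x$ over $\mathbb F_p$ and output the word $(\omega^{-k}x_k)_k$. Its distance from the code is that least weight. ∎
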